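# The Optimal Tail-Latency Factor for Multi-Tier Prompt Caching with Next-Turn Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM servers store conversation histories in several memory tiers and are judged by percentiles of Time to First Token. Zhang, Li, Moallemi and Peng introduced Tail-Optimized LRU for a single tier and asked for optimal policies across tiers. We give a worst-case answer in a model with additive per-block latency, no queueing or prefix sharing, and promotion only when a conversation is served.

Our policy receives a target $\lambda$ and a forecast of whether each conversation will continue and with what prompt length. It is not told when the next turn will arrive. With exact forecasts, the following holds on every trace: if some clairvoyant schedule keeps the mean latency of its slowest $\delta$ fraction of requests at most $\lambda$, then the policy's $(1-\delta)$-quantile is at most $\kappa\lambda$, with the same capacities. Here $\kappa$ is the value of a small linear program determined by the hierarchy.

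This factor is optimal for every hierarchy. Once the capacities are scaled up, any smaller factor fails at a high enough percentile, even for randomized policies. The factor is $1$ for one tier, has a closed form for two, and is at most $10/9$ if each tier is at least ten times larger than the one above. With correct probabilistic forecasts, the guarantee extends to arbitrarily correlated workloads, against every policy that has the forecaster's information.

## 1 Introduction

**Prompt Caches Have Several Tiers.** A returning conversation must restore its key-value (KV) cache before it can produce a token. Blocks in GPU memory are ready at once. Blocks in host memory or on disk must be loaded, and deleted blocks must be recomputed [1]. The placement of idle conversations therefore shapes the tail of Time to First Token (TTFT).

**Challenges of Optimizing the Tail Across Tiers.** With one tier, a latency target tells us how much of a conversation to keep. With several tiers, the target can be met in different ways, and the right one depends on the future.

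Take two tiers of equal size, where loading a block from the second costs half as much as recomputing it. Measure latency in recomputed blocks. A history of $2\lambda$ blocks meets the target $\lambda$ if it lies entirely in the second tier. It also meets the target if half is on the GPU and half is deleted.

Fill both tiers with such conversations, so that on average $2\lambda/3$ blocks of each are deleted. Now let most of them finish, and let very long conversations take over the GPU. A clairvoyant schedule has kept the survivors intact in the second tier. An online policy could not identify them, and they pay about $4\lambda/3$ on average.

**Existing Approaches.** Zhang et al. [2] replace percentiles by Tail Excess Latency (TEL), the total latency above a threshold. Their policy, Tail-Optimized LRU (T-LRU), trims each conversation to what its next turn needs and then evicts by recency. Their online analysis concerns one tier, TEL, and a birth–death workload. They find experimentally that knowing whether a conversation continues is very valuable, and they pose promotion and demotion across tiers as an open problem.

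**The Approach: Tiered T-LRU.** Our policy separates two decisions.

1. *Whom to protect.* It checks one inequality per tier. If one fails, some group of conversations has mean latency above $\lambda$ under every placement. The policy then gives up protection inside that group.
2. *Where to put them.* Each protected conversation is spread over the tiers by a fixed profile. The profile depends only on the conversation's latency allowance per block and is computed once by a linear program.

**Theoretical Optimality.** Write $\mathrm{CVaR}_\delta$ for the mean latency of the slowest $\delta$ fraction of requests. In the additive model of Section 3 we prove the following.

1. If $\lambda$ is at least the $\mathrm{CVaR}_\delta$ of a benchmark policy, then Tiered T-LRU has $(1-\delta)$-quantile at most $\kappa\lambda$ (Theorem 1). With exact next-turn forecasts, the benchmark may know the whole trace. With probabilistic forecasts, it may know the workload's law and everything the forecaster knows.
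2. For every hierarchy, no smaller factor is valid at all percentiles and cache scales, even with randomization (Theorem 2).
3. For one tier, $\kappa=1$ and the policy is essentially the Length-Aware T-LRU of [2]. In this case no deterministic policy can replace CVaR by a smaller continuous function of the benchmark's latency distribution (Theorem 3).

Section 2 reviews related work, Section 3 sets up the model, and Section 4 defines the policy. Section 5 states the theorems, Section 6 evaluates $\kappa$, and Section 7 lists open questions. Proofs are in the appendix.

## 2 Related Work

**Classic Caching and Paging.** Belady's rule [3] minimizes misses in hindsight. At equal capacity, the deterministic competitive ratio for misses grows linearly with the cache size [4]. Our charging rule adapts Young's GreedyDual and Landlord algorithms [5], and our demotion cascade is the stack construction of Mattson et al. [6]. Shrinking a random set of survivors, as our lower bound does, is a standard device in online load balancing [7]. Learning-augmented caching usually predicts the time of the next request [8, 9], which our policy does not use.

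**Alternative Metrics.** TEL and CVaR are linked by the formula of Rockafellar and Uryasev [10]. A bound of a quantile by a tail mean has the form of the martingale maximal inequality of Blackwell and Dubins [11]. Kesselheim et al. [12] use maximal inequalities to derive online algorithms, including logarithmic ratios for paging. Our Lemma 1 is a finite form of the classical convex-order criterion [13].

**Prompt Caching for LLM Inference.** RR-Evict [14] spreads evictions across conversations to reduce tail recomputation. The resulting trade-off with total computation is analyzed in [15]. Stochastic models of multi-turn caching are studied in [16, 17]. For several tiers, [18] bounds total latency by a ratio of Sleator–Tarjan type. The BraidKV system [19] places prefixes across tiers under a loading-time budget.

**This Work.** The idea of keeping just enough for the next turn is due to [2]. What is new here is the distribution-free percentile guarantee, the optimal placement profile, and a matching lower bound for every hierarchy. We know of no earlier tight worst-case percentile guarantee for multi-tier caching.

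## 3 Model and Hindsight Benchmark

**Arrival Trace.** Requests $t=1,\dots,T$ arrive one at a time, each from some conversation. The trace may be random, with arbitrary dependence and $0<\mathbb E T<\infty$. Prompt lengths lie in a known finite set. Conversations share no blocks.

Serving request $j$ creates *entry* $j$, the conversation's history of $L_j$ blocks including the new response. The entry is *live* until that conversation's next request. Let $Q_j$ be the prompt length of that request, with $Q_j=\bot$ if there is none.

**Caching State.** There are $m$ storage tiers with capacities $C_1,\dots,C_m>0$. Tier $m+1$ stands for deletion and is unbounded. Restoring a block from tier $i$ takes time $d_i$, where
$$0=d_1<d_2<\dots<d_{m+1}=1.$$
Write $K_k=C_1+\dots+C_k$ and $\Delta_k=d_{k+1}-d_k$.

After each request, the new entry may be placed in any tiers. Blocks of other live entries may only move to slower tiers, at no cost. The deleted blocks of an entry form a suffix of its history. We treat blocks as divisible.

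If $n_{j,i}$ blocks of entry $j$ lie in tier $i$, its *reload cost* is
$$r_j=\sum_i d_i\,n_{j,i}=\sum_{k=1}^m\Delta_k\sum_{i>k}n_{j,i}.\tag{1}$$
This cost cannot decrease while the entry is live.

**Latency Objective.** The request that ends entry $j$ has latency $Q_j+r_j$. A first turn has latency equal to its prompt length. For $m=1$ this is the linear TTFT model with optional caching of [2].

For a policy $\pi$ with latencies $\ell_t$, define
$$N_\pi(y)=\#\{t:\ell_t>y\},\qquad \mathrm{TEL}_\xi(\pi)=\sum_t(\ell_t-\xi)^+ .$$
For $\delta\in(0,1)$, its $(1-\delta)$-quantile and its tail mean are
$$P_\delta(\pi)=\min\{y\ge0:\mathbb E N_\pi(y)\le\delta\,\mathbb ET\},\qquad 
\mathrm{CVaR}_\delta(\pi)=\min_{\xi\ge0}\Big\{\xi+\frac{\mathbb E\,\mathrm{TEL}_\xi(\pi)}{\delta\,\mathbb ET}\Big\}.$$
Thus $P_{0.05}$ is the P95 latency.

**Forecasts and Benchmarks.** Let $(\mathcal F_t)$ be a filtration in which $\mathcal F_t$ contains the first $t$ requests, their responses, and any side information. The *forecast* for a live entry is
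$$p_j(q,t)=\Pr(Q_j=q\mid\mathcal F_t).$$
An *online policy* sees only past requests and forecasts. A *benchmark* is any policy whose state after request $t$ is determined by $\mathcal F_t$ and an independent random seed. Both obey the same capacity and movement rules.

A fixed trace is the special case in which all forecasts are $0$ or $1$. We call such forecasts *exact*. Every hindsight schedule is then a benchmark, while an online policy learns each $Q_j$ but not the order of future requests.

**Which Allowances Can Be Met?** Let $\mathcal X=\{d_2,\dots,d_{m+1}\}$ and
$$R(x)=\sum_{i=1}^m C_i\,(x-d_i)^+ .$$

**Lemma 1 (Packing Test).** *Every placement satisfies*
$$\sum_{j\in W}(xL_j-r_j)\le R(x)\tag{2}$$
*for every set $W$ of entries and every $x\in\mathcal X$. Given allowances $B_j\ge0$, a placement with $r_j\le B_j$ for all $j$ exists if and only if*
$$\sum_j(xL_j-B_j)^+\le R(x)\qquad\text{for all }x\in\mathcal X.\tag{3}$$
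*Both statements also hold when some capacities are zero.*

See Appendix A. The lemma concerns a single instant. An online policy must also reach its placements by demotions alone, and this is where the factor $\kappa$ arises.

## 4 Tiered Tail-Optimized LRU

An entry with allowance $B$ and length $L$ can afford latency $b=B/L$ per block. We keep a fraction $h_k(b)$ of it in the fastest $k$ tiers.

**Definition 1 (Profile and Latency Factor).** A *profile* is a family of functions $h_1\le\dots\le h_m$ from $[0,\infty)$ to $[0,1]$ with two properties. First, each $h_k$ is nonincreasing, linear between consecutive $d_i$, and zero on $[1,\infty)$. Second, there are numbers $\alpha_{k,x}\ge0$ with
$$h_k(b)\le\sum_{x\in\mathcal X}\alpha_{k,x}(x-b)^+\ \text{ for all }b,\qquad \sum_{x\in\mathcal X}\alpha_{k,x}R(x)\le K_k.\tag{4}$$
The profile's *delay* is $D(b)=\sum_k\Delta_k(1-h_k(b))$. The *latency factor* of the hierarchy is
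$$\kappa=\min\{c:\ \text{some profile has }D(b)\le cb\text{ for all }b\ge0\}.\tag{5}$$

All constraints need only be checked at $b=d_1,\dots,d_{m+1}$, so (5) is a linear program with $O(m^2)$ variables. Section 6 gives a feasible solution. Since $D(1)=1$, we have $\kappa\ge1$. Multiplying all capacities by the same number leaves $\kappa$ unchanged.

The purpose of (4) is that any entries passing the test (3) satisfy
$$\sum_jL_j\,h_k(B_j/L_j)\le\sum_x\alpha_{k,x}\sum_j(xL_j-B_j)^+\le K_k.\tag{6}$$

> **Algorithm 1: Tiered T-LRU**
>
> *Parameters:* a target $\lambda>0$ and an optimal profile. After serving request $t$:
>
> 1. Give the new entry a list of all prompt lengths $q\le\lambda$, each with charge $y_t(q)=0$. From the list of every live entry, remove the lengths whose forecast is zero.
> 2. Call a live entry *protected* if its list is nonempty. Let $q_j$ be the largest length on its list, and set $B_j=\lambda-q_j$.
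> 3. While the protected entries violate (3) for some $x$:
>    - Let $W$ be the set of protected entries with $xL_j>B_j$.
>    - Let $\varepsilon=\min_{j\in W}p_j(q_j,t)\,(1-y_j(q_j))$. Add $\varepsilon/p_j(q_j,t)$ to $y_j(q_j)$ for every $j\in W$.
>    - Take the least recently used $j\in W$ with $y_j(q_j)=1$. Remove $q_j$ from its list and repeat step 2.
> 4. In each protected entry, label a block with the smallest $k$ such that it lies among the first $L_jh_k(B_j/L_j)$ blocks. Label all other stored blocks $m+1$.
> 5. Rank blocks by label and then by position in their history, with smaller values ranking higher. Put the new entry in tier 1. For $k=1,\dots,m$, move the lowest-ranked excess of tier $k$ to tier $k+1$.

**Relation to T-LRU.** Suppose $m=1$ and forecasts are exact. Then $h_1(b)=(1-b)^+$, so a protected entry keeps $(L_j+Q_j-\lambda)^+$ blocks. This is the TEL-safe budget of [2]. Charged members of $W$ are always older than uncharged ones, so protection is withdrawn in LRU order. The policy is therefore Length-Aware T-LRU, apart from its treatment of unprotected blocks and of prompts longer than $\lambda$.

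**Implementation.** Blocks move only when a tier is full, so unprotected blocks stay cached while there is room. For indivisible blocks, round the budgets in step 4 down. By (1), this adds less than one unit to the latency bound.

## 5 Optimality of Tiered T-LRU

Let $\mathsf A$ denote Algorithm 1 with target $\lambda$.

**Theorem 1 (Percentile Guarantee).** *For every hierarchy and workload of Section 3, every benchmark $\pi$, and every $0\le\xi<\lambda$,*
$$\mathbb E\,N_{\mathsf A}(\kappa\lambda)\le\frac{\mathbb E\,\mathrm{TEL}_\xi(\pi)}{\lambda-\xi}.\tag{7}$$
*Moreover, if $\mathrm{CVaR}_\delta(\pi)\le\lambda$, then $P_\delta(\mathsf A)\le\kappa\lambda$.*

The proof, in Appendix B, uses the charges as weights on requests. Every request that misses $\kappa\lambda$ has full weight, and every benchmark has weighted mean latency above $\lambda$. The theorem has four implications.

- **TEL controls percentiles online.** Markov's inequality bounds $N_\pi(\lambda)$ by $\mathrm{TEL}_\xi(\pi)/(\lambda-\xi)$ for the clairvoyant TEL minimizer. With one tier and exact forecasts, the online policy meets the same bound for all $\xi<\lambda$ at once.
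- **One bit suffices for reload time.** If latency is measured net of the new prompt, we may count each prompt as part of its response. An exact forecast is then the single bit saying whether the conversation continues.
- **Departures may be unobserved.** Consider the birth–death model of [2], with births over a bounded period, turn rate $a$ and death rate $\mu$. After a silence of length $s$, a conversation has another turn with probability $a/(a+\mu e^{(a+\mu)s})$. Multiplying by the prompt distribution gives the forecast.
- **Forecasts may be approximate.** If the policy uses $\mathcal F_t$-measurable forecasts within a factor $\gamma$ of the true ones, then (7) holds with an extra factor $\gamma^2$.

Algorithm 1 gives every entry a fixed profile, whatever else is in the cache. The next theorem shows that no adaptive placement achieves a better factor.

**Theorem 2 (Optimality for Every Hierarchy).** *Fix a hierarchy, a target $\lambda>0$, and $c<\kappa$. There are $\delta>0$ and $n_0$ such that the following holds with capacities $nC_1,\dots,nC_m$, for all $n\ge n_0$. For every randomized online policy with exact forecasts, there is a trace on which*

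1. *some hindsight schedule serves every request with latency at most $\lambda$, and*
2. *the policy's expected number of requests with latency above $c\lambda$ exceeds $\delta T$.*

The proof, in Appendix C, turns a dual solution of (5) into a trace. Conversations leave uniformly at random while ever longer ones take their place. The main difficulty is to serve this trace in hindsight without promoting any block.

Theorem 1 compares a quantile with a tail mean. For deterministic policies on one tier, this comparison is tight at every latency distribution.

**Theorem 3 (Optimality of the CVaR Benchmark).** *Let $m=1$. Let $\nu$ be a finitely supported law on $[0,\infty)$, let $\delta\in(0,1)$ and $\varepsilon>0$, and let $0\le y<\mathrm{CVaR}_\delta(\nu)$. There is a capacity at which every deterministic online policy with exact forecasts has $P_\delta>y$ on some trace. On that trace, some hindsight schedule has an empirical latency law within total variation distance $\varepsilon$ of $\nu$.*

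See Appendix D.

## 6 The Latency Factor of Concrete Hierarchies

Let $\bar d_k=\sum_{i\le k}C_id_i/K_k$ be the mean latency of the fastest $k$ tiers. Treating these tiers as a single one suggests the profile with values
$$h_k(d_i)=\min\Big\{1,\ \frac{(d_{k+1}-d_i)^+}{d_{k+1}-\bar d_k}\Big\}.\tag{8}$$

**Proposition 1.** *The latency factor has the following properties.*

1. *For one tier, $\kappa=1$. For two tiers with $d_2=d$, the profile (8) is optimal and*
$$\kappa=1+\frac{(1-d)\,C_1}{C_1+(1-d)\,C_2}.$$
2. *For any number of tiers, $\kappa\le\max_kK_k/C_k$. In particular, if $C_{k+1}\ge aC_k$ for all $k$ and some $a>1$, then $\kappa\le a/(a-1)$.*
3. *For fixed latencies, the supremum of $\kappa$ over all capacities is $\sum_{k=1}^m(1-d_k/d_{k+1})$.*

For example, suppose host memory is ten times larger than GPU memory and loading is ten times faster than recomputation. Then $\kappa=1.09$. The example in the introduction has $\kappa=4/3$.

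**Background Promotion.** The supremum in part 3 approaches $m$ when the latencies are widely separated. Promoting idle conversations removes this dependence on the number of tiers.

**Proposition 2.** *Suppose the online policy, but not the benchmark, may freely rearrange stored blocks between requests. Then a variant of Algorithm 1 satisfies Theorem 1 with $2-d_2$ in place of $\kappa$.*

No policy can have a factor below $1$, since a prompt alone may take time $\lambda$. So when capacities grow tenfold from tier to tier, background promotion can lower the guaranteed latency by at most 10%. Both propositions are proved in Appendix E.

## 7 Future Directions and Conclusions

In the additive model, the best factor between an online percentile and the hindsight tail mean is the value of the linear program (5). A tiered form of T-LRU attains it using next-turn forecasts alone.

Several questions remain open. The target $\lambda$ is an input, and we do not show how to learn it. We do not determine the exact factor with background promotion, or how far randomization can improve on the CVaR benchmark. Our lower bound uses long conversations, so a short context window may permit a smaller factor. Finally, queueing, shared prefixes, and overlap between loading and recomputation lie outside the model.

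## Appendix

### A Proof of Lemma 1

Since $x\le d_{m+1}$, any placement satisfies
$$\sum_{j\in W}(xL_j-r_j)=\sum_{i=1}^{m+1}(x-d_i)\sum_{j\in W}n_{j,i}\le R(x).$$
This is (2). Taking $W=\{j:xL_j>B_j\}$ shows that (3) is necessary.

For sufficiency, consider the placements that meet all allowances but ignore the capacities. Their vectors of tier usage form a nonempty compact convex set. Suppose none is dominated by $(C_1,\dots,C_m)$. By separation, there are tier prices $v_1,\dots,v_m\ge0$ at which each of these placements costs more than $\sum_iv_iC_i$.

Put $v_{m+1}=0$. Let $P$ be the lower convex envelope of the points $(d_i,v_i)$, extended by zero beyond $1$. It is nonnegative and convex with $P(1)=0$, so $P(b)=\sum_{x\in\mathcal X}\alpha_x(x-b)^+$ for some $\alpha_x\ge0$.

By mixing two tiers, entry $j$ can meet its allowance at price $L_jP(B_j/L_j)$. By (3), the total price is
$$\sum_x\alpha_x\sum_j(xL_j-B_j)^+\le\sum_x\alpha_xR(x)=\sum_iC_iP(d_i)\le\sum_iv_iC_i ,$$
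a contradiction. ∎

### B Proof of Theorem 1

**Step one: listed prompts meet the target.** We claim that after every request, each block with label at most $k$ lies in the fastest $k$ tiers.

Lists only shrink, so each $B_j$ only grows and labels never decrease. By induction, the claim holds just before the cascade in step 5. By (6), at most $K_k$ blocks have label at most $k$.

Let $e_k$ be the amount moved out of tier $k$. For $k\ge2$ we have $e_k\le e_{k-1}$, because tier $k$ was within capacity beforehand. By induction on $k$, the moved blocks are the lowest-ranked $e_k$ blocks of the fastest $k$ tiers together. Indeed, everything left in faster tiers outranks the $e_{k-1}\ge e_k$ blocks that have just entered tier $k$.

If $e_k>0$, then the fastest $k$ tiers end up full, so $K_k$ higher-ranked blocks remain in them. Hence no block with label at most $k$ leaves them, which proves the claim. The case $k=m$ also shows that deleted blocks form suffixes.

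If $Q_j$ is still on the list when the conversation returns, then by (1) its latency is at most
$$q_j+L_jD(B_j/L_j)\le q_j+\kappa(\lambda-q_j)\le\kappa\lambda .$$

Now give each request a weight $Y_t\in[0,1]$. If its prompt exceeds $\lambda$, set $Y_t=1$. Otherwise call the request *short*. A short first turn has weight $0$, and a short request that ends entry $j$ has weight equal to the final charge $y_j(Q_j)$.

Almost surely, a length removed for having forecast zero does not occur. Every other removed length has charge $1$. Therefore $N_{\mathsf A}(\kappa\lambda)\le\sum_tY_t$ almost surely.

**Step two: a failed test constrains every benchmark.** Add the seed of $\pi$ to the filtration, which does not change the forecasts. Let $r_j(t)$ be the reload cost under $\pi$ after request $t$, and let $\ell_t$ denote the latencies of $\pi$.

In each iteration of step 3, inequality (2) gives
$$\sum_{j\in W}(xL_j-B_j)>R(x)\ge\sum_{j\in W}(xL_j-r_j(t)).$$
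Since $B_j=\lambda-q_j$, it follows that
$$\sum_{j\in W}\big(q_j+r_j(t)\big)>\lambda|W|.\tag{9}$$

Let $a_j(q,t)$ be the increase of $y_j(q)$ made after request $t$. Multiply (9) by $\varepsilon$ and sum over all iterations:
$$\sum_{t,j,q}p_j(q,t)\,a_j(q,t)\,(q+r_j(t))\ \ge\ \lambda\sum_{t,j,q}p_j(q,t)\,a_j(q,t).\tag{10}$$
The inequality is strict whenever some charge is positive.

**Step three: taking expectations.** Both $a_j(q,t)$ and $r_j(t)$ are $\mathcal F_t$-measurable, and all terms in (10) are nonnegative. In expectation we may therefore replace $p_j(q,t)$ by $\mathbf 1\{Q_j=q\}$.

The right side becomes $\lambda\,\mathbb E\sum_{\text{short}}Y_t$, which is finite. On the event $Q_j=q$, the quantity $q+r_j(t)$ is at most the latency that $\pi$ incurs when entry $j$ ends. So the left side is at most $\mathbb E\sum_{\text{short}}Y_t\ell_t$. All other requests have $\ell_t>\lambda$.

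Let $\bar Y=\mathbb E\sum_tY_t$. If $\bar Y=0$, both conclusions are immediate. Otherwise we have shown that $\lambda\bar Y<\mathbb E\sum_tY_t\ell_t$. Hence, for every $\xi\ge0$,
$$(\lambda-\xi)\bar Y<\mathbb E\sum_tY_t(\ell_t-\xi)\le\mathbb E\,\mathrm{TEL}_\xi(\pi).\tag{11}$$
This proves (7).

If $\mathrm{CVaR}_\delta(\pi)\le\lambda$, the minimizing $\xi$ satisfies $\xi\le\lambda$ and $\mathbb E\,\mathrm{TEL}_\xi(\pi)\le(\lambda-\xi)\,\delta\,\mathbb ET$. Then (11) forces $\xi<\lambda$ and $\bar Y<\delta\,\mathbb ET$. Thus $P_\delta(\mathsf A)\le\kappa\lambda$. ∎

**Approximate forecasts.** Inequality (9) implies $(\lambda-\xi)|W|\le\sum_{j\in W}(q_j+r_j(t)-\xi)^+$. Sum this as in (10), with the approximate forecasts as coefficients. Replacing them by the true forecasts loses a factor of at most $\gamma$ on each side. Step three then gives (7) with the factor $\gamma^2$.

### C Proof of Theorem 2

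Rescale so that $\lambda=1$. If $c<1$, a single request with prompt length $1$ suffices. Assume $1\le c<\kappa$.

**Step one: dual weights.** The vectors $(D(d_1),\dots,D(d_m))$ of all profiles form a compact convex set. Since $D(1)=1\le c<\kappa$, none of them is dominated by $(cd_1,\dots,cd_m)$. By separation, there are $w_1,\dots,w_m\ge0$ and $\eta>0$ such that
$$\sum_iw_iD(d_i)\ge c\sum_iw_id_i+\eta\qquad\text{for every profile.}\tag{12}$$
After reducing $\eta$, we may assume that every $w_i$ is positive.

Lay intervals of lengths $w_m,w_{m-1},\dots,w_1$ end to end on $(0,\bar w]$, where $\bar w=\sum_iw_i$. Let $b(u)=d_i$ on the interval for $w_i$, so that $b$ is nonincreasing. Define
$$A_x(U)=\int_0^U(x-b(u))^+\,du,\qquad\phi(U)=\max_{x\in\mathcal X}\frac{A_x(U)}{R(x)} .$$
The function $\phi$ is convex and piecewise linear, with $\phi(0)=0$. Since $b<1$, it is positive for $U>0$, and hence strictly increasing.

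We use the following monotonicity twice:
$$\text{for }x<x',\quad A_x(U)/A_{x'}(U)\ \text{ is nondecreasing in }U\text{ where }A_{x'}(U)>0.\tag{13}$$
It holds because $(x-b)^+/(x'-b)$ is nonincreasing in $b<x'$, so the ratio of the integrands is nondecreasing in $u$.

**Step two: a matching profile.** We find $U_1,\dots,U_m\in[0,\bar w]$ such that
$$\sum_k\Delta_k\big(U_k-K_k\phi(U_k)\big)\ge c\sum_iw_id_i+\eta.\tag{14}$$

By (13), the smallest maximizing $x$ in the definition of $\phi(U)$ is nonincreasing in $U>0$. Cut $[0,\bar w]$ into consecutive intervals $J_1,\dots,J_H$ such that, inside $J_r$, this maximizer is a constant $x_r$ and $b$ is a constant $b_r$. Since $\phi>0$ there, we have $x_r>b_r$. Set
$$\rho_r(b)=\min\Big\{1,\frac{(x_r-b)^+}{x_r-b_r}\Big\},\qquad z_r=\frac{R(x_r)}{x_r-b_r},\qquad \rho_{H+1}=0,\quad z_{H+1}=0.$$

The function $\rho_r$ satisfies (4) with capacity $z_r$. Both $x_r$ and $b_r$ are nonincreasing in $r$, so $\rho_1\ge\rho_2\ge\cdots$. The slope of $\phi$ on $J_r$ is $1/z_r$, so $z_1\ge z_2\ge\cdots$.

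Fix $U$ in the closed interval $J_r$. We have $b(u)\ge b_r$ for $u<U$ and $b(u)\le b_r$ for $u>U$. Hence
$$\sum_iw_i\big(1-\rho_r(d_i)\big)=U-\frac{A_{x_r}(U)}{x_r-b_r}=U-z_r\phi(U).\tag{15}$$
The two outer expressions also agree for $r=H+1$ and $U=\bar w$.

If $K_k>z_1$, let $h_k=\rho_1$ and $U_k=0$. Otherwise choose $r$ with $z_r\ge K_k>z_{r+1}$. Let $h_k$ be the convex combination of $\rho_r$ and $\rho_{r+1}$ whose weights average $z_r$ and $z_{r+1}$ to $K_k$, and let $U_k$ be the right endpoint of $J_r$.

These functions satisfy (4) and are nondecreasing in $k$, so they form a profile. By (15),
$$\sum_iw_i(1-h_k(d_i))=U_k-K_k\phi(U_k).$$
Substituting this profile into (12) gives (14).

**Step three: stages.** Let $V_1<\dots<V_S$ be the distinct positive values among the $U_k$. At least one exists by (14). Put $\theta_s=1/\phi(V_s)$ and $\theta_{S+1}=0$, so that $\theta_s$ is strictly decreasing.

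Cut $(0,V_S]$ at the points $V_s$ and at the jumps of $b$. Call the pieces *cohorts*. Cohort $g$ has length $\omega_g$ and a constant value $b_g$ of $b$. It is *born* at the first stage $s$ with $g\subseteq(0,V_s]$.

For each stage $s$ from its birth onward, cohort $g$ has a *group* of $(\theta_s-\theta_{s+1})\omega_g$ blocks. This group is present from the cohort's birth through stage $s$, and its allowance is $b_g$ per block. So at each such stage $s$, the cohort has $\theta_s\omega_g$ blocks present.

View a collection of groups as a measure $\mu$ on per-block allowances, and write $R_\mu(x)=\int(x-b)^+d\mu(b)$. The test (3) says that $R_\mu\le R$ on $\mathcal X$. The collection $\mu_s$ present at stage $s$ passes it, because
$$R_{\mu_s}(x)=A_x(V_s)/\phi(V_s)\le R(x).$$

**Step four: a hindsight placement that never moves a block.** Each stage is feasible by itself. We now give each group one placement that works in all of its stages.

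First, for each $x\in\mathcal X$, the sequence $R_{\mu_s}(x)$ is nondecreasing and then nonincreasing in $s$. It is zero as long as $A_x(V_s)=0$. Afterwards its reciprocal is
$$\max_{x'\in\mathcal X}\frac{A_{x'}(V_s)}{R(x')\,A_x(V_s)} .$$
By (13), this is a maximum of monotone sequences, so it is nonincreasing and then nondecreasing. Consequently,
$$R_{\mu_S}(x)+\sum_{s<S}\big(R_{\mu_s}(x)-R_{\mu_{s+1}}(x)\big)^+=\max_sR_{\mu_s}(x)\le R(x).\tag{16}$$

Next, for $s<S$, let $O_s$ be the groups that leave after stage $s$, and let $I_s$ be those born at stage $s+1$. Consider
$$f_s=R_{O_s}-R_{I_s}=R_{\mu_s}-R_{\mu_{s+1}}$$
as a function on $[0,1]$. Since $b$ is nonincreasing, some $\beta$ is at least every allowance in $I_s$ and at most every allowance in $O_s$. Then $f_s\le0$ on $[0,\beta]$. On $[\beta,1]$ the function $R_{I_s}$ is affine, so $f_s$ is convex there.

It follows that $f_s^+$ is convex, nondecreasing and piecewise linear on $[0,1]$, and zero at $0$. Thus $f_s^+=R_{Z_s}$ for some finite collection $Z_s$ of fictitious groups.

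By (16) and Lemma 1, we can place $\mu_S+\sum_{s<S}Z_s$. Now work backwards. Given a placement of $\mu_{s+1}+\sum_{r\le s}Z_r$, remove $I_s$ and $Z_s$. We have $R_{O_s}\le R_{I_s}+R_{Z_s}$. Both directions of Lemma 1, applied to the vacated space, then show that $O_s$ fits into that space. This yields a placement of $\mu_s+\sum_{r<s}Z_r$ in which no remaining group has moved.

At the end, every real group has a single placement that meets its allowance, and all capacities hold at every stage.

**Step five: the trace.** Fix $M\ge4cw_1/\eta$. Conversations of cohort $g$ have history $L_g=1/b_g$, or $L_g=M$ if $b_g=0$. Each has two turns, both with empty prompts, and the first response creates the history.

Represent the group of cohort $g$ that leaves after stage $s$ by $\lfloor n(\theta_s-\theta_{s+1})\omega_g/L_g\rfloor$ conversations. Assign the conversations of each cohort to its groups uniformly at random.

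In stage $s$, the newborn cohorts issue their first turns. Then the groups that leave after stage $s$ issue their second turns. The trace has a fixed length $T=O(n)$, and the forecasts reveal nothing about the assignment.

The hindsight schedule splits each conversation over the tiers in the same proportions as its group, and deletes it after its second turn. This respects the capacities $nC_i$ and gives latency at most $b_gL_g\le1$.

**Step six: the online cost.** Fix an online policy and an index $k$ with $U_k>0$. Let $s$ be the stage with $V_s=U_k$, and look at the moment just after its first turns.

For $g\subseteq(0,U_k]$, let $\sigma_{g,k}$ be the expected fraction of the cohort's present blocks that lie beyond tier $k$. The cohort has $n\theta_s\omega_g-O(1)$ blocks present, and the fastest $k$ tiers hold at most $nK_k$. Dividing by $n\theta_s$ gives
$$\sum_{g\subseteq(0,U_k]}\omega_g\,\sigma_{g,k}\ge U_k-K_k\phi(U_k)-O(1/n).\tag{17}$$

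Call the conversations that stay through stage $S$ *survivors*. At the moment considered, the survivors of a cohort are a uniformly random subset of its present conversations, conditionally on everything the policy has seen. Their expected fraction of blocks beyond tier $k$ is therefore $\sigma_{g,k}$. This fraction cannot fall before they return.

Let $\tau_g$ be the expected mean latency of the survivors of cohort $g$, divided by $L_g$. By (1), (17) and (14),
$$\sum_g\omega_g\tau_g\ge\sum_k\Delta_k\sum_{g\subseteq(0,U_k]}\omega_g\,\sigma_{g,k}\ge c\sum_iw_id_i+\eta-O(1/n).$$

Let $\psi_g$ be the expected fraction of these survivors whose latency exceeds $c$. No latency in the cohort exceeds $L_g$, so $\tau_g\le c/L_g+\psi_g$. Also,
$$\sum_g\omega_g\,\frac{c}{L_g}\le c\sum_iw_id_i+\frac{cw_1}{M}\le c\sum_iw_id_i+\frac\eta4 .$$
Hence $\sum_g\omega_g\psi_g\ge\eta/2$ for large $n$.

Every cohort has $\Omega(n)$ survivors. The expected number of latencies above $c$ is therefore $\Omega(n)$, with constants that do not depend on the policy. This exceeds $\delta T$ for some fixed $\delta>0$. Averaging over the random assignment gives a single trace with the same property. ∎

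### D Proof of Theorem 3

Choose $\delta'\in(\delta,1)$ such that the top $\delta'$ mass of $\nu$, normalized to a law $\nu'$, has mean above $y$. Choose values $v_1,\dots,v_n$ in its support, with mean $z>y$ and empirical law within $\varepsilon/2$ of $\nu'$. Let $L=1+\max_iv_i$, and let the capacity be $n(L-z)$.

Open $n$ conversations with history $L$. At any time, the policy holds at most $L-z$ blocks of one of them. Request that conversation, with an empty prompt and response. Repeat this $H^2$ times, and then close every conversation with one last request. The forecasts say that each conversation continues until its closing request, so they are exact. Each of the $H^2$ requests has latency at least $z>y$.

For the hindsight schedule, split these requests into $H$ epochs of length $H$. At the start of each epoch, empty the cache and draw an independent uniform shift $s\in\mathbb Z_n$. After each request of conversation $i$ in the epoch, keep $L-v_{i+s}$ of its blocks. This respects the capacity.

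Apart from at most $n$ requests per epoch, a request of conversation $i$ has latency $v_{i+s}$. The trace does not depend on the shifts. So in each epoch, the empirical law of the values $v_{i+s}$ has expectation equal to the empirical law of $v_1,\dots,v_n$. The epochs are independent, so the schedule's empirical latency law converges to this law in probability as $H\to\infty$. Fix shifts for which it is close.

Finally, append single-turn conversations whose prompt lengths approximate the remaining mass $1-\delta'$ of $\nu$. For large $H$, the schedule's latency law is within $\varepsilon$ of $\nu$. The policy exceeds $y$ on at least a fraction $\delta'-o(1)>\delta$ of the requests. ∎

### E Proofs of Propositions 1 and 2

**Upper bounds in Proposition 1.** For $u<v$, let $F_{u,v}(b)$ be $0$ for $b\le u$, be $1$ for $b\ge v$, and be linear in between. It is nonincreasing in both $u$ and $v$.

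The values (8) satisfy $1-h_k(d_i)=F_{\bar d_k,d_{k+1}}(d_i)$, so they are nondecreasing in $k$. Also $R(d_{k+1})=K_k(d_{k+1}-\bar d_k)$. Hence (4) holds with the single coefficient $\alpha_{k,d_{k+1}}=1/(d_{k+1}-\bar d_k)$, and (8) defines a profile.

Since $F_{\bar d_k,d_{k+1}}(b)\le b/d_{k+1}$, we get
$$\kappa\le\sum_k\frac{\Delta_k}{d_{k+1}}=\sum_k\Big(1-\frac{d_k}{d_{k+1}}\Big).$$
For $m=1$ this gives $\kappa=1$.

For part 2, let $c=\max_kK_k/C_k$, so that $\bar d_k\ge d_k/c$. At each point $b=d_i$,
$$D(b)\le\sum_k\Delta_kF_{d_k/c,\;d_{k+1}/c}(b)=\min\{cb,1\}.$$

**Lower bounds in Proposition 1.** An optimal profile has $D(0)=0$, so $h_k(0)=1$ for every $k$. We apply (6) to collections that can be placed.

For part 1, fill tier 1 with blocks of allowance $0$ and tier 2 with blocks of allowance $d$. This gives $h_1(d)=0$.

Next take $C_2+C_1/(1-d)$ blocks of allowance $d$. They can be placed: put $C_2$ of them in tier 2, delete a fraction $d$ of the others, and put the rest in tier 1. Therefore
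$$h_2(d)\le\frac{(1-d)(C_1+C_2)}{C_1+(1-d)C_2}.$$
The profile (8) attains both bounds. Substituting them into $D(d)/d$ gives the stated formula.

For part 3, let $C_1=a^{m+1}$ and $C_i=a^i$ for $2\le i\le m$, with $a$ large. Fix $k$ and take $a^{k+1}$ blocks of allowance $d_2$. Put a fraction $d_2/d_{k+1}$ of them in tier $k+1$ and the rest in tier 1. Fill the remainder of tier 1 with blocks of allowance $0$. Then (6) gives
$$1-h_k(d_2)\ge\frac{d_2}{d_{k+1}}-\frac{K_k-C_1}{a^{k+1}} .$$
The last term vanishes as $a\to\infty$. Hence $\kappa\ge D(d_2)/d_2\ge\sum_k\Delta_k/d_{k+1}-o(1)$. ∎

**Proof of Proposition 2.** Keep steps 1–3 of Algorithm 1, and delete all unprotected entries. By Lemma 1, the protected entries have a placement with $r_j\le B_j$. It deletes at most $\min\{L_j,B_j\}$ blocks of entry $j$. Modify it by deleting more, from the slowest tier first, until exactly that many are deleted.

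If a block of tier 1 is deleted, then all stored blocks of the entry lie in tier 1, and its cost is at most $B_j$. Otherwise each additional deletion adds at most $1-d_2$ per block, and the cost is at most $(2-d_2)B_j$.

Since $B_j$ never decreases, the policy can reach this placement by deleting suffixes and rearranging stored blocks. Every listed prompt thus has latency at most $(2-d_2)\lambda$. The charges are unchanged, so the rest of Appendix B applies as written. ∎
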